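# On the optimal order of proper minimality in set optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of Geoffrion's theory of bounded trade-offs survives in set optimization. We consider compact collections of compact subsets of $\mathbb R^p$, compared by the lower set less relation of a closed convex pointed solid cone. A set is properly minimal of order $q\ge1$ if, when it is replaced by any other feasible set, the $q$th power of the largest gain is bounded by a fixed multiple of the largest loss. Given a Borel class of sets that is invariant under translations along an interior direction of the cone, we prove that four properties are equivalent: existence of such sets in every compact subcollection, their density among the minimal sets of every such subcollection, a scalarization property, and a variation bound for nested sequences. We then compute the best order that can be guaranteed. It is $p$ for arbitrary sets, $(p+1)/2$ for convex sets, and $1$ when the sets and the cone are semialgebraic. In each case, its reciprocal is the best Hölder exponent of stability that can be guaranteed for some minimal set.

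**Keywords** Set optimization · Geoffrion proper minimality · Density theorem · Nonlinear scalarization · Hölder stability

## 1 Introduction

Proper minimality owes its place in vector optimization to a few facts. Properly minimal points have bounded trade-offs, as required by Geoffrion [9]. They remain minimal when the cone is slightly enlarged, as required by Henig [13], and they can be computed by scalarization. Moreover, little is lost by keeping only these points: in a compact subset of $\mathbb R^p$ they are dense among the minimal ones. Results of this last type go back to Arrow, Barankin and Blackwell [1].

In set optimization, notions of Henig type were proposed by Huerga, Jiménez and Novo [15]. Afterwards, Huerga, Miglierina, Molho and Novo [16] defined notions of Geoffrion type, proved their equivalence with Henig-type notions for polyhedral cones, and asked for a further study of scalarization and of lattice-based solutions. Their Geoffrion condition tests one point of the candidate set against each competitor. We shall see that it may hold for no element of a compact collection (Example 1). It may also hold for all the minimal sets although each of them admits exchanges with an arbitrarily large ratio of gain to loss (Remark 3).

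This raises the question of which bound on the trade-offs between whole sets can actually be achieved. We call a set properly minimal of order $q$ if every exchange for another feasible set satisfies
$$(\text{largest gain})^q\le M\cdot(\text{largest loss})$$
for a fixed $M$. For singletons, the Pareto cone and $q=1$, this is Geoffrion's definition.

Our main result, Theorem 4, answers the question for every Borel class $\mathcal S$ of compact sets that is invariant under translations along an interior direction of the cone. Every compact collection in $\mathcal S$ has a properly minimal element of order $q$ if and only if $\mathcal S$ splits into countably many parts in which nested sequences have bounded $q$-variation (Definition 3). In that case these elements are also dense among the minimal ones, and a dense family of them is produced by scalarization. Except possibly at the critical exponent, the same condition decides the existence of minimal sets that are Hölder stable under perturbations of the problem (Theorem 5).

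The criterion can be evaluated exactly (Theorem 9). The optimal order is $p$ for compact subsets of $\mathbb R^p$ and $(p+1)/2$ for convex ones. It is $1+(p-1)/r$ for convex sets with $C^r$ support function, $r\ge2$. For Lipschitz problems in $n$ variables, each of these numbers is replaced by its minimum with $n+1$. If the cone and the individual sets are semialgebraic, Geoffrion's order $1$ is recovered, with no bound on the degrees and no semialgebraic dependence on a parameter.

The inequality above is modelled on super efficiency [4] and on strict efficiency of higher order [2, 17]. The density theorems for proper efficiency in normed spaces given in [4, 8] concern cones with a bounded base. They do not apply here, because sets are ordered like functions with the uniform norm. In set optimization, Ha [10] gives optimality conditions for strict efficiency, and recent stability results treat continuity and well-posedness [20] or approximate weak solutions [12]. We know of no earlier result that characterizes the classes in which such trade-off bounds are attainable, or that identifies their optimal orders.

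Section 2 fixes the setting. In Sect. 3 we define proper minimality of order $q$ and relate it to stability. Section 4 contains the characterization, and Sect. 5 the computation of the optimal orders. We close with some conclusions.

## 2 Preliminaries

Let $p\ge2$. We write $w(y)$ for the scalar product, $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the closed unit ball of $\mathbb R^p$. The cone $K\subset\mathbb R^p$ is closed, convex, pointed and solid, and $K^*$ is its positive polar. We fix $e\in\operatorname{int}K$, scaled so that $e+\mathbb B\subseteq K$. Then $\Delta:=\{w\in K^*:w(e)=1\}$ is a compact convex subset of $\mathbb B$ of dimension $p-1$, and
$$\varphi(z):=\min\{t:te-z\in K\}=\max_{w\in\Delta}w(z)$$
is sublinear and $1$-Lipschitz.

Let $\mathcal K$ be the Polish space of nonempty compact subsets of $\mathbb R^p$, with the Hausdorff distance $d_H$. A *compact collection* is a nonempty compact subset of $\mathcal K$. For $F:X\to\mathcal K$, we denote by $F(X)$ the collection $\{F(x):x\in X\}$.

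Given a convex cone $C$, we write $B\preceq_C A$ if $A\subseteq B+C$, and we omit the subscript when $C=K$. We write $A\sim B$ if $A+K=B+K$. A set $A\in\mathcal A$ is *minimal* if $B\in\mathcal A$ and $B\preceq A$ imply $B\sim A$. The minimal sets form $\operatorname{Min}\mathcal A$.

A *dilating cone* is a pointed convex cone $C$ with $K\setminus\{0\}\subseteq\operatorname{int}C$. Following [16], $A\in\mathcal A$ is *H2-P minimal* (respectively, *H-PS minimal*) if, for some dilating cone $C$, the conditions $B\in\mathcal A$ and $B\preceq_C A$ imply $B\sim A$ (respectively, $B=A$). For polyhedral $K$, these are equivalent to the two Geoffrion-type notions of that paper [16, Theorems 3 and 6].

For $A,B\in\mathcal K$, put
$$h_A(y):=\min_{a\in A}\varphi(a-y),\qquad \sigma_A(w):=\min_{a\in A}w(a),$$
$$D(A,B):=\max_{a\in A}h_B(a)=\min\{t:A+te\subseteq B+K\}.$$
The function $h_A$ is $1$-Lipschitz, $h_A(y+te)=h_A(y)-t$ and $h_{A+te}=h_A+t$. Up to conventions, $D$ is the scalarizing function of [14]. We also use
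$$d(A,B):=\max\{D(A,B),D(B,A)\},\qquad s(A,B):=D(A,B)+D(B,A).$$
Note that $d(A,B)\le d_H(A+K,B+K)\le|e|\,d(A,B)$. Density among minimal sets will always refer to $d$. The next properties are standard.

**Proposition 1** *Let $A,B\in\mathcal K$.*

(i) *$B\preceq A$ if and only if $D(A,B)\le0$. Moreover, $D(A+te,B+t'e)=D(A,B)+t'-t$.*

(ii) *$D(A,B)=\max(h_B-h_A)$, and the maximum is attained at a point of $A$. In particular, $D(A,A)=0$ and $D$ satisfies the triangle inequality.*

(iii) *$d(A,B)=\max|h_A-h_B|\le d_H(A,B)$, and $s(A,B)$ is the oscillation of $h_A-h_B$. Thus $d$ and $s$ are pseudometrics, $s\le2d$, and $d(A,B)=0$ means $A\sim B$.*

(iv) *If $A$ and $B$ are convex, then $D(A,B)=\max_\Delta(\sigma_B-\sigma_A)$.*

*Proof* Part (i) is immediate. Sublinearity gives $h_B(y)\le h_B(a)+\varphi(a-y)$ for $a\in A$, so $h_B-h_A\le D(A,B)$. Since $h_A\le0$ on $A$, equality holds at any maximizer of $h_B$ over $A$. This proves (ii), and (iii) follows. For (iv), apply the separation theorem to the inclusion $A+te\subseteq B+K$. □

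**Proposition 2** *Let $\mathcal A$ be a compact collection.*

(i) *For every $A\in\mathcal A$ there is $B\in\operatorname{Min}\mathcal A$ with $B\preceq A$.*

(ii) *If $A\in\operatorname{Min}\mathcal A$ and $\varepsilon>0$, there is $\eta>0$ such that $D(A,B)\ge\eta$ for all $B\in\mathcal A$ with $d(A,B)\ge\varepsilon$.*

(iii) *$(\operatorname{Min}\mathcal A,d)$ is a Baire space.*

*Proof* For (i), take a dense sequence $(y_j)$ in $\mathbb R^p$ and minimize $\sum_j2^{-j}\arctan h_B(y_j)$ over the compact set $\{B\in\mathcal A:B\preceq A\}$. In (ii), the continuous function $D(A,\cdot)$ is positive on the compact set under consideration. For (iii), identify equivalent sets, so that $(\mathcal A,d)$ becomes a compact metric space. The nonminimal elements form the union of the closed sets
$$\{A\in\mathcal A:\text{ some }B\in\mathcal A\text{ satisfies }B\preceq A,\ d(A,B)\ge1/k\},\qquad k\ge1.$$
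Hence $\operatorname{Min}\mathcal A$ is a $G_\delta$ subset of this space. □

## 3 Proper minimality of order $q$ in set optimization

The *loss* and the *gain* in passing from $A$ to $B$ are
$$\ell(A,B):=\max\{D(A,B),0\},\qquad g(A,B):=\max\{D(B,A),0\}.$$
The loss measures how far $B$ falls short of matching every outcome available in $A$. The gain measures the same with the roles reversed. From now on, $\mathcal A$ is a compact collection and $q\ge1$.

**Definition 1** A set $\hat A\in\mathcal A$ is *properly minimal of order $q$* (shortly, *$q$-P minimal*) in $\mathcal A$ if there is $M>0$ such that
$$g(\hat A,B)^q\le M\,\ell(\hat A,B)\quad\text{for all }B\in\mathcal A.\tag{1}$$

**Remark 1** A $q$-P minimal set is minimal, since zero loss forces zero gain. Another choice of $e$ only changes $M$. If $K=\mathbb R^p_+$ and $e=(1,\dots,1)$, then $\ell(\{a\},\{b\})=\max_i(b_i-a_i)^+$ and $g(\{a\},\{b\})=\max_i(a_i-b_i)^+$. Thus, for singletons, $1$-P minimality is exactly Geoffrion proper minimality.

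**Example 1** Let $K=\mathbb R^2_+$ and $\mathcal A=\{A_t:0\le t\le1\}$, where $A_t=\{(-u,u^2):t\le u\le1\}$. The only minimal element is $A_0$, and it is $1$-P minimal because all its gains vanish. If $C$ is a dilating cone and $t>0$ is small, then
$$(-u,u^2)-(-t,t^2)=(t-u)(1,-t-u)\in C\qquad(0\le u\le t).$$
Hence $A_t\preceq_C A_0$, and $\mathcal A$ has no H2-P minimal element.

We next introduce stability. Two collections are *$\delta$-close* if each element of either one is within $d$-distance $\delta$ of an element of the other.

**Definition 2** A set $\hat A\in\mathcal A$ is *$q$-stable* if there is $M>0$ with the following property. For every $\delta\in(0,1]$ and every compact collection $\mathcal A'$ that is $\delta$-close to $\mathcal A$, some $A'\in\operatorname{Min}\mathcal A'$ satisfies $d(\hat A,A')\le M\delta^{1/q}$.

The following argument is well known in vector optimization (see [2]).

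**Proposition 3** *Every $q$-P minimal set is $q$-stable.*

*Proof* Let $\hat A$ satisfy (1), and let $\mathcal A'$ be $\delta$-close to $\mathcal A$. By Proposition 2(i), there is $A'\in\operatorname{Min}\mathcal A'$ with $D(\hat A,A')\le\delta$. Choose $B\in\mathcal A$ with $d(A',B)\le\delta$. Then $\ell(\hat A,B)\le2\delta$, so $D(A',\hat A)\le\delta+g(\hat A,B)\le\delta+(2M\delta)^{1/q}$. □

In the opposite direction, we have the following obstruction.

**Lemma 1** *Let $\hat A$ be $q$-stable with constant $M$, and let $\varepsilon>0$ and $\delta\in(0,1]$. Suppose that for each $A\in\mathcal A$ with $d(\hat A,A)\le\varepsilon$ there is $B\in\mathcal A$ with $g(A,B)\ge2\varepsilon$ and $\ell(A,B)\le\delta$. Then $\varepsilon\le(M+1)\delta^{1/q}$.*

*Proof* The compact collection
$$\mathcal A':=\mathcal A\cup\{B-\delta e:B\in\mathcal A,\ d(\hat A,B)\ge\varepsilon\}$$
is $\delta$-close to $\mathcal A$. For $A,B$ as in the statement, $B-\delta e$ belongs to $\mathcal A'$, satisfies $B-\delta e\preceq A$, and is not equivalent to $A$. So all minimal elements of $\mathcal A'$ are at distance at least $\varepsilon-\delta$ from $\hat A$. Therefore $\varepsilon\le\delta+M\delta^{1/q}$. □

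## 4 Existence, density and scalarization for proper minimality

For $\mathcal T\subseteq\mathcal K$, put $\mathcal T+\mathbb Re:=\{A+te:A\in\mathcal T,\ t\in\mathbb R\}$. We call $\mathcal T$ *invariant* if $\mathcal T+\mathbb Re=\mathcal T$.

A *chain* is a finite sequence $A_0,\dots,A_N$ with $A_j\preceq A_{j-1}$ for all $j$, so that the sets $A_j+K$ are nested. Its *steps* are the numbers $d_j:=d(A_{j-1},A_j)$, its *$q$-variation* is $\sum_jd_j^q$, and its *width* is $d(A_0,A_N)$. The distance between any two terms is at most the width.

**Definition 3** A class $\mathcal T$ has *bounded $q$-variation* if the chains of width at most $1$ in $\mathcal T+\mathbb Re$ have uniformly bounded $q$-variation. A countable union of such classes has *$\sigma$-bounded $q$-variation*.

A *scalarizing functional* is a map $V:\mathcal K\to\mathbb R$ such that $B\preceq A$ implies $V(B)\le V(A)$, and $V(A+te)=V(A)+t$. By Proposition 1(i), these two properties amount to
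$$V(B)-V(A)\le D(A,B)\quad\text{for all }A,B\in\mathcal K.\tag{2}$$

**Definition 4** A scalarizing functional $V$ is *$q$-increasing* on $\mathcal T$ if there is $c>0$ such that $V(A)-V(B)\ge c\,d(A,B)^q$ whenever $A,B\in\mathcal T+\mathbb Re$, $B\preceq A$ and $d(A,B)\le1$.

If such a functional exists, then $\mathcal T$ has bounded $q$-variation. Indeed, $c\sum_jd_j^q\le V(A_0)-V(A_N)\le1$ along any chain of width at most $1$. To prove a converse, we first localize the variation of a chain.

**Lemma 2** *Consider a chain of width $W$ and $q$-variation $\Sigma$, with steps at most $1$. Let $\delta>0$ satisfy $s(A_i,A_j)\le\delta$ for all $i,j$. Then some subchain of consecutive terms has width at most $2\delta$ and $q$-variation at least $\Sigma/(1+W/\delta)-1$.*

*Proof* The numbers $m_j:=h_{A_0}(0)-h_{A_j}(0)$ are nondecreasing and lie in $[0,W]$. By Proposition 1(iii), $d(A_i,A_j)\le m_j-m_i+\delta$ for $i<j$. Group the terms according to the integer part of $m_j/\delta$. There are at most $1+W/\delta$ groups, each of width at most $2\delta$, and each step between two groups contributes at most $1$ to $\Sigma$. □

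The next proof uses Rockafellar's construction of a potential from inequalities along cycles [21].

**Theorem 1** *If $\mathcal S$ has $\sigma$-bounded $q$-variation, then it is a countable union of classes, each of which admits a $q$-increasing functional.*

*Proof* Since $\mathcal K$ is separable, it suffices to treat a nonempty class of $d$-diameter at most $1/4$ for which Definition 3 holds with a bound $L$. Let $\mathcal T$ consist of its translates along $e$. Then $s\le1/2$ on $\mathcal T\times\mathcal T$. Put $M:=2(L+1)$. We claim that every finite sequence $A_0,\dots,A_N=A_0$ in $\mathcal T$ satisfies
$$\sum_{j=1}^Ns(A_{j-1},A_j)^q\le M\sum_{j=1}^ND(A_{j-1},A_j).\tag{3}$$
Extend the sequence periodically, and put $t_j:=\sum_{i=1}^jD(A_{i-1},A_i)$ and $\tilde A_j:=A_j-t_je$. Then $D(\tilde A_{j-1},\tilde A_j)=0$. Hence $\tilde A_0,\dots,\tilde A_{kN}$ is a chain with steps $s(A_{j-1},A_j)$ and width $kt_N\ge0$. Lemma 2 with $\delta=1/2$ gives
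$$k\sum_{j=1}^Ns(A_{j-1},A_j)^q\le(L+1)(1+2kt_N).$$
Dividing by $k$ and letting $k\to\infty$ proves (3).

Set $\chi:=D-s^q/M$ and fix $A_*\in\mathcal T$. For $B\in\mathcal T$, let $U(B)$ be the infimum of $\sum_j\chi(A_{j-1},A_j)$ over all finite sequences in $\mathcal T$ from $A_*$ to $B$. By (3), $U(B)\ge-\chi(B,A_*)$. So $U$ is finite, and
$$U(B)-U(A)\le\chi(A,B)\le D(A,B)\qquad(A,B\in\mathcal T).$$
By the triangle inequality, $V(B):=\inf_{A\in\mathcal T}[U(A)+D(A,B)]$ is finite on $\mathcal K$, satisfies (2), and equals $U$ on $\mathcal T$.

Finally, let $B\preceq A$ in $\mathcal T$ with $d(A,B)\le1$, and put $u:=-D(A,B)\in[0,1]$. Then $d(A,B)=u+s(A,B)$, and
$$V(A)-V(B)\ge u+\frac{s(A,B)^q}{M}\ge\frac{2^{1-q}}{M}\,d(A,B)^q.\qquad\square$$

Properly minimal sets are now obtained from a set version of the augmented Tchebycheff scalarization (see [18]).

**Theorem 2** *Let $\mathcal S=\bigcup_n\mathcal T_n$, where each $\mathcal T_n$ admits a $q$-increasing functional. If every minimal element of $\mathcal A$ is equivalent to a member of $\mathcal S$, then the $q$-P minimal elements are dense in $\operatorname{Min}\mathcal A$.*

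*Proof* Let $\mathcal O$ be a nonempty open subset of $(\operatorname{Min}\mathcal A,d)$. By Proposition 2(iii), there are $n$, $A_*\in\mathcal O$ and $\varepsilon\in(0,1/2)$ such that
$$\{B\in\operatorname{Min}\mathcal A:d(A_*,B)<2\varepsilon\}\subseteq\mathcal O\cap\overline{\mathcal T_n},$$
where the bar denotes $d$-closure. Let $V$ be $q$-increasing on $\mathcal T_n$. Applying Definition 4 to $A$ and $B-D(A,B)e$, we obtain
$$V(B)-V(A)\le D(A,B)-c\,s(A,B)^q\tag{4}$$
for $A,B\in\mathcal T_n$ with $s(A,B)<1$. By continuity, the same holds in $\overline{\mathcal T_n}$.

For $\rho>0$, consider the continuous monotone functional
$$\Psi(B):=D(A_*,B)+\rho V(B).$$
By Proposition 2(i), it has a minimizer $\hat A$ over $\mathcal A$ that belongs to $\operatorname{Min}\mathcal A$. Comparison with $A_*$ gives $D(A_*,\hat A)\le\rho\operatorname{diam}\mathcal A$. By Proposition 2(ii), we can fix $\rho$ so small that $d(A_*,\hat A)<\varepsilon$. In particular, $\hat A\in\mathcal O$.

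Let $B\in\operatorname{Min}\mathcal A$. If $d(\hat A,B)<\varepsilon$, then (4) yields
$$0\le\Psi(B)-\Psi(\hat A)\le(1+\rho)D(\hat A,B)-\rho c\,s(\hat A,B)^q.$$
Thus $D(\hat A,B)\ge0$, so $g(\hat A,B)\le s(\hat A,B)$, and the inequality in (1) holds with $M=(1+\rho)/(\rho c)$. If $d(\hat A,B)\ge\varepsilon$, the loss is bounded away from zero by Proposition 2(ii), and the gain is bounded. After enlarging $M$, the inequality therefore holds for all minimal $B$.

For arbitrary $B\in\mathcal A$, take a minimal $B'\preceq B$. Then $g(\hat A,B)\le g(\hat A,B')$ and $\ell(\hat A,B')\le\ell(\hat A,B)$, which proves (1). □

We now show that the variation condition is necessary even for existence. A chain of large variation will be tilted into a cycle of exchanges with very small relative losses. The first step is the kernel argument familiar from dichotomies for open graphs (see [7]).

**Theorem 3** *Let $\mathcal S\subseteq\mathcal K$ be Borel and invariant. If it does not have $\sigma$-bounded $q$-variation, then some compact collection $\mathcal A\subseteq\mathcal S$ has no $q$-P minimal element.*

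*Proof* *Step 1.* There is a continuous map $\pi$ from a Polish space onto $\mathcal S$ [19, Theorem 13.7]. Remove from this space all the open sets whose images have $\sigma$-bounded $q$-variation. By the Lindelöf property, the image of the removed part also has $\sigma$-bounded $q$-variation. So the remaining closed set $P$ is nonempty. For the same reason, if $O$ is nonempty and relatively open in $P$, then $\pi(O)$ does not have bounded $q$-variation.

Let $Z:=P\times\mathbb R$ and $\Pi(x,t):=\pi(x)+te\in\mathcal S$. Call $z'$ a *$k$-successor* of $z$ if
$$g(\Pi z,\Pi z')^q>k\,\ell(\Pi z,\Pi z').$$
This relation is open in $Z\times Z$.

*Step 2.* We show that, for each $k\ge1$, every nonempty open subset of $Z$ contains a nonempty finite set in which each point has a $k$-successor.

The open set contains a product $O\times[t_0-6\delta,t_0+6\delta]$, where $0<\delta\le1/2$, the set $O$ is nonempty and open in $P$, and $\pi(O)$ has $d$-diameter at most $\delta/2$. By Step 1 and Lemma 2, there are chains $A_j=\pi(x_j)+t_je$, $0\le j\le N$, with $x_j\in O$, width at most $2\delta$ and arbitrarily large $q$-variation $\Sigma$. After a common translation, the first parameter is the given $t_0$. Then
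$$|t_j-t_0|\le d(A_0,A_j)+d(\pi(x_0),\pi(x_j))\le3\delta.$$
By deleting terms, we may assume that all steps $d_j$ are positive. Put
$$\eta:=\frac{3\delta}{\Sigma},\qquad\tau_j:=\eta\sum_{i=1}^jd_i^q,\qquad B_j:=A_j+\tau_je.$$
The points $(x_j,t_j+\tau_j)$ lie in the given open set. Since $d_j\le1$,
$$\ell(B_{j-1},B_j)\le\eta d_j^q,\qquad g(B_{j-1},B_j)\ge(1-\eta)d_j.$$
If $\Sigma$ is large, then $\eta<1$ and $(1-\eta)^q>k\eta$. So each point is a $k$-successor of the preceding one. Furthermore, $D(B_N,B_0)\le2\delta-3\delta$, whence
$$\ell(B_N,B_0)=0,\qquad g(B_N,B_0)\ge\delta.\tag{5}$$
Thus the first point is a $k$-successor of the last.

*Step 3.* The space $\mathcal K(Z)$ of nonempty compact subsets of $Z$ is Polish [19, Theorem 4.25]. Let $G_k$ consist of those $Q$ in which every point has a $k$-successor. Finite sets are dense in $\mathcal K(Z)$, and each of their points can be replaced by a nearby finite set given by Step 2. Hence $G_k$ is dense.

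It is also open. Otherwise there would be $Q_i\to Q\in G_k$ and points $z_i\in Q_i$ without a $k$-successor in $Q_i$. Along a subsequence, $z_i\to z\in Q$. A $k$-successor $z'\in Q$ of $z$ is a limit of points $z_i'\in Q_i$, and $z_i'$ is eventually a $k$-successor of $z_i$, a contradiction.

By Baire's theorem there is $Q\in\bigcap_kG_k$. The collection $\mathcal A:=\Pi(Q)$ has the required property. □

Together with the observation following Definition 4, Theorems 1–3 give our main result.

**Theorem 4** *Let $\mathcal S\subseteq\mathcal K$ be Borel and invariant, and let $q\ge1$. The following statements are equivalent.*

(i) *Every compact collection $\mathcal A\subseteq\mathcal S$ has a $q$-P minimal element.*

(ii) *In every compact collection $\mathcal A\subseteq\mathcal S$, the $q$-P minimal elements are dense in $\operatorname{Min}\mathcal A$.*

(iii) *$\mathcal S$ is a countable union of classes, each of which admits a $q$-increasing scalarizing functional.*

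(iv) *$\mathcal S$ has $\sigma$-bounded $q$-variation.*

*The implications* (iv) ⇔ (iii) ⇒ (ii) ⇒ (i) *hold for an arbitrary class $\mathcal S\subseteq\mathcal K$.*

**Remark 2** (a) Under (iv), density also holds for the values of any map $F:X\to\mathcal S$ on a metric space whose graph in $X\times\mathbb R^p$ is compact. Indeed, the $d_H$-closure of $F(X)$ is a compact collection, and each of its members is contained in some $F(x)$. Up to equivalence, its minimal elements are the minimal values of $F$, so Theorem 2 applies.

(b) By (ii) and Proposition 2(i), the union of the sets $A+K$ over the $q$-P minimal $A$ is dense in $\bigcup_{A\in\mathcal A}(A+K)$. Hence the properly minimal sets attain the infimum in the sense of the complete lattice approach [11].

Up to the critical exponent, the same condition characterizes stability.

**Theorem 5** *Let $\mathcal S\subseteq\mathcal K$ be Borel and invariant. If it has $\sigma$-bounded $q$-variation, then the $q$-stable elements are dense in $\operatorname{Min}\mathcal A$ for every compact collection $\mathcal A\subseteq\mathcal S$. Otherwise, for each $q'\in[1,q)$, some compact collection $\mathcal A\subseteq\mathcal S$ has no $q'$-stable element.*

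*Proof* The first assertion follows from Theorem 4 and Proposition 3. For the second, we keep the notation of the proof of Theorem 3. Given $\varepsilon\in(0,1]$, call $Q\in\mathcal K(Z)$ an *$(\varepsilon,k)$-block* if for each $z\in Q$ there is $z'\in Q$ with
$$g(\Pi z,\Pi z')>2\varepsilon,\qquad\ell(\Pi z,\Pi z')<(\varepsilon/k)^{q'}.$$
Every nonempty open subset of $Z$ contains such blocks with arbitrarily small $\varepsilon$. To see this, take a chain as in Step 2, and let $\nu(a)$ be the number of its steps of size at least $a$. Dyadic summation gives
$$\Sigma\le2^q\sum_{i\ge0}2^{-i(q-q')}\cdot\sup_{a>0}\nu(a)a^{q'}.$$
So we can make $\nu(a)a^{q'}$ as large as we wish for some $a\le2\delta$. Keep only $A_0$ and the terms with $d_j\ge a$. The new chain has $N=\nu(a)$ steps, all at least $a$, and we may assume that $3\delta/N<(a/(5k))^{q'}$. Tilt it with $\tau_j:=3\delta j/N$. Consecutive terms then have loss at most $3\delta/N$ and gain at least $4a/5$, and (5) still holds. This is an $(a/5,k)$-block, and $\delta$ can be taken arbitrarily small.

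Let $G_k'$ consist of the finite unions of $(\varepsilon_i,k)$-blocks $Q_i$ such that $d(\Pi z,\Pi z')>\varepsilon_i$ for $z\in Q_i$, $z'\in Q_j$ and $j\ne i$. A compact set close to such a union splits into parts close to the $Q_i$, so $G_k'$ is open by the argument of Step 3. It is also dense. Indeed, by moving the real coordinates slightly, any finite subset of $Z$ can be made to have images at positive mutual $d$-distances, and each point can then be replaced by a nearby block.

Take $Q\in\bigcap_kG_k'$. If some element of $\Pi(Q)$ were $q'$-stable with constant $M$, Lemma 1 would give $k\le M+1$ for every $k$. □

## 5 Optimal orders of proper minimality

Bolte, Daniilidis, Ley and Mazet [3] used a bounded nested sequence of planar convex sets with nonsummable Hausdorff steps in their counterexample to the Kurdyka–Łojasiewicz inequality. We need the exact exponents behind this phenomenon. We begin with a standard interpolation inequality.

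**Lemma 3** *Let $W\subset\mathbb R^m$ be a convex body, $r\ge1$ an integer and $R>0$. There is $c>0$ such that $\int_Wu\ge c(\max u)^{1+m/r}$ for every $u:W\to[0,1]$ of class $C^{r-1}$ whose derivatives of order $r-1$ are $R$-Lipschitz.*

*Proof* Let $\mu=u(y)=\max u>0$, and let $T$ be the Taylor polynomial of degree $r-1$ of $u$ at $y$. On $W_\lambda:=y+\lambda(W-y)$, $0<\lambda\le1$, we have $|u-T|\le c_1\lambda^r$. By the equivalence of norms on polynomials of degree less than $r$, and by rescaling, the mean of $|T|$ over $W_\lambda$ is at least $c_2|T(y)|=c_2\mu$. The constants depend only on $W,r,R$. Take $\lambda=c_3\mu^{1/r}$ with $c_3$ small. Then the mean of $u$ over $W_\lambda$ is at least $c_2\mu/2$, and the result follows. □

For an integer $r\ge2$, let $\mathcal C^r$ be the class of convex $A\in\mathcal K$ for which $\sigma_A$ is $C^r$ on $\mathbb R^p\setminus\{0\}$.

**Theorem 6** *The following classes have $\sigma$-bounded $q$-variation:*

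(i) *$\mathcal K$, for $q=p$;*

(ii) *the convex members of $\mathcal K$, for $q=(p+1)/2$;*

(iii) *$\mathcal C^r$, for $q=1+(p-1)/r$;*

(iv) *$F(X)$, for $q=n+1$, if $X\subset\mathbb R^n$ is nonempty and compact and $F:X\to\mathcal K$ is Lipschitz.*

*Proof* (i) Consider the sets contained in $R\mathbb B$, with $R\in\mathbb N$. Let $V(A)$ be the mean of $h_A$ over $W:=e^\perp\cap R\mathbb B$, which is a version of the hypervolume indicator [23]. For $A,B$ as in Definition 4, the function $h_A-h_B$ is nonnegative, $2$-Lipschitz and constant along $e$. It attains its maximum $d(A,B)$ at a point of $B$, and hence at a point of $W$. By Lemma 3 with $r=1$, $V$ is $p$-increasing.

(ii) Take a chain $A_j=A_j'+t_je$ of width at most $1$, with $A_j'\subseteq R\mathbb B$ convex. We may assume $t_0=0$. Then $|t_j|\le1+2R$, so all the $A_j$ lie in a ball independent of the chain. By Proposition 1(iv), there are $w_j\in\Delta$ and $a_j\in A_j$ with $w_j(a_j)=\sigma_{A_{j-1}}(w_j)-d_j$. Using parallel sets, in the manner of Dudley [6], put
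$$\Gamma_j:=\{y\in a_j+\mathbb B:w_j(y)<\sigma_{A_{j-1}}(w_j)-|w_j|\}.$$
Since $|w_j|\le1$, this set contains a cap of height $d_j$ of a unit ball. Its volume is therefore at least $c\,d_j^{(p+1)/2}$, with $c>0$ depending only on $p$. For $i<j$ we have $a_i\in A_{j-1}+K$, so $a_i+\mathbb B$ does not meet $\Gamma_j$. Thus the $\Gamma_j$ are disjoint subsets of a fixed ball, which bounds $\sum_jd_j^{(p+1)/2}$.

(iii) Consider the sets for which the derivatives of order $r-1$ of $\sigma_A|_\Delta$ are $R$-Lipschitz, with $R\in\mathbb N$. By Proposition 1(iv) and Lemma 3, the mean of $\sigma_A$ over $\Delta$ is $q$-increasing on this class.

(iv) Let $L>0$ be a Lipschitz constant of $F$, and put
$$f_A(x):=\min_{z\in X}\,[D(F(z),A)+L|x-z|].$$
This function is $L$-Lipschitz on $\mathbb R^n$, equals $D(F(x),A)$ on $X$, and satisfies $f_B-f_A\le D(A,B)$. If $B=F(x)+te\preceq A$, then $0\le f_A-f_B\le d(A,B)$, with equality on the right at $x$. By Lemma 3, the mean of $f_A$ over a cube containing $X$ is $(n+1)$-increasing on $F(X)$. □

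For semialgebraic sets we use cell decomposition and the existence of a semialgebraic set of representatives for a semialgebraic equivalence relation [22]. We also use the main theorem of Daniilidis and Pang [5], in the following form: *a locally bounded semialgebraic set-valued map with nonempty compact values, defined on an open subset of $\mathbb R^n$, is locally Lipschitz for $d_H$ outside a semialgebraic set of dimension less than $n$.*

**Theorem 7** *If $K$ is semialgebraic, then the class of all nonempty compact semialgebraic subsets of $\mathbb R^p$ has $\sigma$-bounded $1$-variation.*

*Proof* Taking the coefficients of the defining polynomials as parameters, we cover the class by countably many collections $F(X)$, where $F:X\to\mathcal K$ has semialgebraic graph. We treat these by induction on $n=\dim X$. If $n=0$, then $X$ is finite, and a class with one member has bounded $1$-variation.

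Let $n\ge1$. The relation $s(F(x),F(x'))=0$ is a semialgebraic equivalence. It means that $F(x')\sim F(x)+te$ for some $t$, and neither equivalence nor translation affects Definition 3. So we may pass to representatives and assume that $s(F(x),F(x'))>0$ for $x\ne x'$. By induction, we may also discard semialgebraic subsets of dimension less than $n$. Cell decomposition and [5] then reduce the problem to the case where $X$ is open in $\mathbb R^n$ and $F$ is locally Lipschitz. The functions
$$u_y(x):=h_{F(x)}(y)-h_{F(x)}(0),\qquad y\in\mathbb R^p,$$
are semialgebraic in $(x,y)$, are locally Lipschitz, and separate the points of $X$.

Let $X'$ be the set of points near which some map $(u_{y_1},\dots,u_{y_n})$ is a $C^1$ diffeomorphism. It is open and, by quantifier elimination, semialgebraic. We claim that it is dense in $X$.

Given a nonempty open $O\subseteq X$, let $k\ge0$ be the largest number of functions $u_{y_i}$ that are $C^1$ with independent gradients on some nonempty open subset of $O$. Suppose $k<n$, and complete these functions to a $C^1$ chart inside $O$ whose image is a box. Each $u_y$ is $C^1$ outside a closed null set. By the maximality of $k$, its derivative with respect to the last coordinate vanishes outside that set. Being locally Lipschitz, $u_y$ does not depend on this coordinate. This contradicts the separation of points. Hence $k=n$, and the inverse function theorem proves the claim. In particular, $\dim(X\setminus X')<n$, and this set can be discarded.

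Now $X'$ is a countable union of open sets $O$ on each of which
$$s(F(x),F(x'))\le L\max_{1\le i\le n}|u_{y_i}(x)-u_{y_i}(x')|$$
for suitable $L$ and $y_1,\dots,y_n$. Put $y_0:=0$. If $B\preceq A$ in $F(O)+\mathbb Re$ and $v:=h_A-h_B\ge0$, then
$$d(A,B)\le v(0)+s(A,B)\le v(0)+L\max_i|v(y_i)-v(0)|\le(1+L)\sum_{i=0}^nv(y_i).$$
Therefore $V(A):=\frac1{n+1}\sum_{i=0}^nh_A(y_i)$ is $1$-increasing on $F(O)$. □

A single construction shows that all the exponents in Theorem 6 are optimal.

**Theorem 8** *Let $n,r\ge1$ be integers and $\beta:=\min\{n,(p-1)/r\}$. There is a Lipschitz map $F:[0,1]^n\to\mathcal K$, with values in $\mathcal C^r$ if $r\ge2$, such that $F([0,1]^n)$ has no $q$-stable element, and hence no $q$-P minimal element, for any $q\in[1,1+\beta)$.*

*Proof* *Step 1: the scales.* If $r\ge2$, let $\Omega$ be the relative interior of $\Delta$. If $r=1$, fix a closed dilating cone $C$ and a linear hyperplane $H$ with $H\cap C=\{0\}$, and let $\Omega$ be the open unit ball of $H$. In this case, let $\varphi_C$ be defined like $\varphi$ with $C$ in place of $K$. There is $\kappa>0$ such that $\varphi\ge\varphi_C\ge\kappa|\cdot|$ on $H$.

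Fix disjoint relatively open balls $\Omega_k\subset\Omega$, $k\ge1$, numbers $\beta_k\in(0,\beta)$ tending to $\beta$, and a constant $\gamma>0$ specified in Step 2. Starting from $\varepsilon_0=1$, choose $\varepsilon_k\in(0,\varepsilon_{k-1}/2]$ so small that, with $N_k:=\lceil\varepsilon_k^{-\beta_k}\rceil\ge2$, the following hold:

(a) $\Omega_k$ contains $N_k$ disjoint balls with centres $y_{k,j}$, $0\le j<N_k$, and a common radius $\lambda_k\le1$ such that $\varepsilon_k\le\gamma2^{-k}\lambda_k^r$;

(b) $[0,\varepsilon_{k-1}/2]^n$ contains $N_k$ points $x_{k,j}$ at mutual distances at least $2\varepsilon_k$ in the maximum norm.

This is possible because $r\beta_k<p-1$ and $\beta_k<n$.

*Step 2: the sets.* To each $\theta\in\Theta:=\prod_k[0,\varepsilon_k]^{N_k}$ we associate $A(\theta)\in\mathcal K$ so that
$$D(A(\theta),A(\theta'))=\sup_{k,j}(\theta'_{k,j}-\theta_{k,j}),\qquad d_H(A(\theta),A(\theta'))\le|e|\,\|\theta-\theta'\|_\infty.\tag{6}$$
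Observe that the supremum is nonnegative, since $\varepsilon_k\to0$.

If $r=1$, take $\gamma=\kappa$ and let $A(\theta)$ be the closure of the set of points $y_{k,j}+\theta_{k,j}e$. Every other centre is at distance at least $\lambda_k$ from $y_{k,j}$, and $\kappa\lambda_k\ge\varepsilon_k$. Thus $h_{A(\theta)}(y_{k,j})=\theta_{k,j}$, and (6) follows.

If $r\ge2$, fix a smooth function $\psi$, compactly supported in the open unit ball of dimension $p-1$, with $0\le\psi\le1=\psi(0)$. On $\Delta$, put $\psi_{k,j}(w):=\psi((w-y_{k,j})/\lambda_k)$. Extend this function to $K^*$ by positive homogeneity of degree one, and by zero elsewhere. By (a) and the disjointness of the balls, the series in
$$\sigma(w):=-|w|+\sum_{k,j}\theta_{k,j}\psi_{k,j}(w)$$
converges in $C^r$ near the unit sphere, with norm $O(\gamma)$ uniformly in $\theta$. At a unit vector $w$, the Hessian of $-|\cdot|$ is minus the identity on $w^\perp$, and the Hessian of $\sigma$ annihilates $w$ by homogeneity. So $\sigma$ is concave if $\gamma$ is small enough. Then $\sigma=\sigma_{A(\theta)}$ for some $A(\theta)\in\mathcal C^r$. The equality in (6) follows from Proposition 1(iv), and the inequality from $0\le\sum_{k,j}\psi_{k,j}(w)\le|e||w|$.

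*Step 3: the map.* Let $X_0\subseteq[0,1]^n$ be the compact set of all sums $x=\sum_kx_{k,i_k}$ with $0\le i_k<N_k$. If two index sequences first differ at $k$, then by (b) their sums are at distance at least $2\varepsilon_k-\sum_{m>k}\varepsilon_{m-1}/2\ge\varepsilon_k$. Hence
$$\theta_{k,j}(x):=\frac{\varepsilon_k}{N_k}\big((i_k-j)\bmod N_k\big)$$
defines a map $X_0\to\Theta$ that is $1$-Lipschitz for the maximum norms. Extend each coordinate to a $1$-Lipschitz function $[0,1]^n\to[0,\varepsilon_k]$, and put
$$F(x):=A(\theta(x))+\operatorname{dist}_\infty(x,X_0)\,e.$$
By (6), $F$ is Lipschitz, and $F(z)\preceq F(x)$ whenever $z$ is a point of $X_0$ nearest to $x$.

Given such $x,z$ and any $k$, let $z'$ be obtained from $z$ by increasing $i_k$ by one modulo $N_k$. One coordinate of $\theta$ decreases by $\varepsilon_k(1-1/N_k)$, and none increases by more than $\varepsilon_k/N_k$. Since $F(z)\preceq F(x)$, we get
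$$g(F(x),F(z'))\ge\varepsilon_k/2,\qquad\ell(F(x),F(z'))\le\varepsilon_k^{1+\beta_k}.$$
If some element were $q$-stable, Lemma 1 would give $\varepsilon_k/4\le(M+1)\varepsilon_k^{(1+\beta_k)/q}$ for all $k$. This is impossible when $q<1+\beta$. □

**Remark 3** Let $r=1$. Then (6) also holds for the function $D_C$ defined with $C$ in place of $K$. For $z\in X_0$ and $x\ne z$,
$$D_C(F(z),F(x))=\sup_{k,j}\big(\theta_{k,j}(x)-\theta_{k,j}(z)\big)+\operatorname{dist}_\infty(x,X_0)>0.$$
For $x\in X_0$, this holds because $\theta(x)\neq\theta(z)$ while $\sum_j\theta_{k,j}$ is constant on $X_0$ for each $k$. So the minimal elements are the sets $F(z)$, $z\in X_0$, and all of them are H-PS minimal. Nevertheless, none is $1$-P minimal or $1$-stable.

Table 1 lists the resulting orders.

**Table 1** The optimal order $q^*$

| Members of $\mathcal A$ | Any compact collection | Lipschitz image of a compact subset of $\mathbb R^n$ |
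|---|---|---|
| Compact sets | $p$ | $\min\{n+1,\ p\}$ |
| Compact convex sets | $(p+1)/2$ | $\min\{n+1,\ (p+1)/2\}$ |
| Sets in $\mathcal C^r$, $r\ge2$ | $1+(p-1)/r$ | $\min\{n+1,\ 1+(p-1)/r\}$ |
| Compact semialgebraic sets ($K$ semialgebraic) | $1$ | $1$ |

**Theorem 9** *For each entry of Table 1 and every collection $\mathcal A$ of the corresponding type, the $q^*$-P minimal elements are dense in $\operatorname{Min}\mathcal A$, and they are $q^*$-stable. If $q^*>1$, some collection of that type has neither a $q$-P minimal nor a $q$-stable element for any $q\in[1,q^*)$.*

*Proof* The first assertion follows from Theorems 4, 6 and 7 and Proposition 3. The second is Theorem 8, with $r=1$ in the first row, $r=2$ in the second, and $n=p-1$ in the column of arbitrary compact collections. □

## 6 Conclusions

For Borel invariant classes of compact sets, we have reduced the existence and density of properly minimal sets of a given order, and the existence of suitable scalarizations, to one geometric condition on nested sequences. Geoffrion's linear bound on trade-offs is available on a dense family of minimal sets when the sets and the cone are semialgebraic. It can fail everywhere for a Lipschitz problem in one variable with convex values in the plane. For compact collections in general it is replaced by a Hölder bound, of optimal order $p$, or $(p+1)/2$ for convex sets.

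In all the cases of Table 1, the optimal order also gives the exact exponent of stability. For a general class, Theorem 5 leaves the critical exponent undecided. It would be of interest to find the condition on chains that characterizes stability there.
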